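# Poisson comparison inequalities for suprema of empirical processes bounded from above

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Z$ be the supremum of a centered empirical process indexed by functions bounded from above by 1. The observations are independent but need not be identically distributed. Let $\sigma^2<\infty$ be the largest variance of the process and set $V=(\sigma+\sqrt{\sigma^2+4\mathbb EZ})^2/4$. We prove that a centered Poisson variable with parameter $V+K$, where $K$ is an absolute constant, dominates $Z-\mathbb EZ$ on the functions which are convex together with their first four derivatives. Hence this domination holds with Bousquet's variance $\sigma^2+2\mathbb EZ$, and with no error term, as soon as $\mathbb EZ\ge\sqrt K\sigma+2K$. On a class of test functions with slowly varying logarithmic slope, we obtain the comparison with $K=0$. It is then best possible for every value of $(\sigma,\mathbb EZ)$.

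**Keywords:** concentration inequalities; generalized moments; empirical processes; martingales; Poisson distribution.

**AMS MSC 2020:** 60E15.

## 1 Introduction

Consider independent random variables $X_1,\dots,X_n$ with laws $P_1,\dots,P_n$ on a measurable space $\mathcal X$. Throughout, $\mathcal F$ is a nonempty countable class of measurable functions on $\mathcal X$ such that

$$f\le1\ \text{ and }\ P_i(f)=0\ \text{ for all } f\in\mathcal F,\ i\le n,\qquad \sigma^2:=\sup_{f\in\mathcal F}\sum_{i=1}^nP_i(f^2)<\infty. \tag{1.1}$$

We study the deviations above its mean of

$$Z:=\sup_{f\in\mathcal F}\sum_{i=1}^nf(X_i),$$

and we write $m:=\mathbb E[Z]\in[0,n]$ and $v:=\sigma^2+2m$.

**Definition 1.1.** (i) For $u\ge0$, $\Pi_u$ is a Poisson random variable with mean $u$, and $\tilde\Pi_u:=\Pi_u-u$.

(ii) $\mathcal G^k$ is the set of functions $\varphi:\mathbb R\to\mathbb R$ of class $\mathcal C^{k-1}$ whose derivatives of orders $0,\dots,k-1$ are convex.

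If $\mathcal F$ has one element, then $\mathbb E[\varphi(Z)]\le\mathbb E[\varphi(\tilde\Pi_{\sigma^2})]$ for all $\varphi\in\mathcal G^2$ (see Bentkus [1] and Pinelis [9]). Such comparisons give more than exponential bounds, because they control tails up to a constant factor.

**Proposition 1.2** (Pinelis [7, Theorem 3.11] and [8, Theorem 4]). Let $k\ge1$ be an integer. Assume that $\mathbb E[(\xi-t)_+^k]\le\mathbb E[(\zeta-t)_+^k]$ for all real $t$, and let $Q$ be a log-concave majorant of $x\mapsto\mathbb P(\zeta\ge x)$. Then $\mathbb P(\xi\ge x)\le k!\,(e/k)^kQ(x)$ for all real $x$.

For general classes, two kinds of results are available. The first goes back to Talagrand [10] and was sharpened by the entropy method (see [2, Chapter 12]). For identically distributed observations, Bousquet [3] proved that

$$\mathbb E\big[e^{t(Z-m)}\big]\le\mathbb E\big[e^{t\tilde\Pi_v}\big]\quad\text{for all } t>0. \tag{1.2}$$

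Klein and Rio [5] obtained weaker bounds, with the same $v$, for arbitrary laws $P_i$ and $|f|\le1$. These results concern exponential moments only.

The second kind is due to Marchina [6], who applied the comparison theorems of Bentkus and Pinelis to the Doob martingale of $Z$. Let $m_k$ be the expected supremum for a sample of size $k$. For identically distributed observations, his Theorem 2.4 implies

$$\mathbb E[\varphi(Z-m)]\le\mathbb E[\varphi(\tilde\Pi_{\bar v})]\quad\text{for all }\varphi\in\mathcal G^2,\qquad \bar v:=\sigma^2+2\sum_{k=1}^n\frac{m_k}k. \tag{1.3}$$

Here the class of test functions is rich, but the variance is too large. The sum in (1.3) is about $2m$ when $m_k$ is proportional to $\sqrt k$. It is of order $m\log n$ for the centered indicators of very short intervals.

In this Note we obtain comparison inequalities whose variance is that of (1.2), or smaller. The sum in (1.3) comes from almost sure bounds on the conditional variances of the martingale. We do not use such bounds. We reveal the observations in random order and control the conditional variance on average, with a weight depending on the current value of the martingale. This control comes from combining one inequality for each earlier time. The main step is the choice of the multipliers in this combination.

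## 2 Results

Our bounds involve the quantity

$$V:=\tfrac14\big(\sigma+\sqrt{\sigma^2+4m}\big)^2 .$$

If $V=0$, then $Z=0$ almost surely, so we assume $V>0$. Note that

$$V=m+\sigma\sqrt V\qquad\text{and}\qquad V=v-m^2/V. \tag{2.1}$$

### 2.1 Comparison in the class $\mathcal G^5$

**Theorem 2.1.** There is an absolute constant $K$ such that the following holds under (1.1).

(i) For any $\varphi\in\mathcal G^5$,

$$\mathbb E[\varphi(Z-m)]\le\mathbb E[\varphi(\tilde\Pi_{V+K})]. \tag{a}$$

(ii) If $m^2\ge KV$, and in particular if $m\ge\sqrt K\sigma+2K$, then for any $\varphi\in\mathcal G^5$,

$$\mathbb E[\varphi(Z-m)]\le\mathbb E[\varphi(\tilde\Pi_{\sigma^2+2m})]. \tag{b}$$

The sequence $j\mapsto\mathbb P(\Pi_u\ge j)$ is log-concave. Taking its log-linear interpolation for $Q$ in Proposition 1.2 gives the following.

**Corollary 2.2.** Let $u=V+K$, or let $u=v$ if $m^2\ge KV$. Then for any real $x$,

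$$\mathbb P(Z-m\ge x)\le5.7\,\mathbb P\big(\Pi_u\ge\lfloor u+x\rfloor\big).$$

For $\sqrt u\le x\le u$, the right-hand side is of the order of $\sqrt u/x$ times Bennett's bound with variance $u$. This is the factor that exponential moments lose.

**Remark 2.3.** We have not computed $K$, and we do not know whether (a) holds with $K=0$ or on all of $\mathcal G^2$. Thus Theorem 2.1 does not contain the results of [6], which have no additive constant and include binomial and third-moment refinements. In exchange, it removes the sum in (1.3) and the assumption of identical laws.

### 2.2 Exact comparison for regular test functions

**Definition 2.4.** Let $\delta>0$. A function $\varphi$ of class $\mathcal C^5$ is $\delta$-regular if $\varphi''>0$ and if $\lambda:=\varphi'''/\varphi''$ is positive and satisfies, on $\mathbb R$,

$$0\le-\lambda'\le\min\big(\lambda^2/3,\ \delta\lambda e^{-\lambda}\big),\qquad|\lambda''|\le\delta\lambda^2,\qquad\lambda^3+3\lambda\lambda'+\lambda''\ge\lambda^3/5. \tag{2.2}$$

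This class is invariant under translations. It contains the functions $x\mapsto e^{tx}$, $t>0$. It also contains a smoothed version of $x\mapsto x_+^5$ (Lemma 3.4).

**Theorem 2.5.** There is an absolute constant $\delta>0$ such that, under (1.1) and for any $\delta$-regular function $\varphi$,

$$\mathbb E[\varphi(Z-m)]\le\mathbb E[\varphi(\tilde\Pi_V)].$$

For exponential functions, this gives (1.2) for arbitrary laws $P_i$, with $V$ in place of $v$.

**Example 2.6** (Optimality). Fix $\sigma\ge0$ and $m\ge0$, not both zero, and let $V$ be as above. Take $n>V$ and let the $X_i$ be uniform on $[0,1]$. Set $p=V/n$ and $b=\sigma/\sqrt V\le1$.

Let $S$ range over the traces on $[0,p]$ of finite unions of rational intervals of total length at most $n^{-2}$. Let $f_S$ equal $1$ on $S$ and $b$ on $[0,p]\setminus S$. On $]p,1]$, let it equal the constant which makes it centered.

The sample points lying in $[0,p]$ can be covered by an arbitrarily small $S$. If $N$ is their number, then

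$$Z=N-\frac{bp}{1-p}(n-N).$$

Hence $\mathbb E[Z]=V(1-b)=m$. As $n\to\infty$, the largest variance tends to $b^2V=\sigma^2$, and $Z-m$ converges in law to $\tilde\Pi_V$. By Fatou's lemma, the bound of Theorem 2.5 is attained in the limit, for every $(\sigma,m)$ and every regular $\varphi$. Likewise, the parameter in Theorem 2.1 (a) is optimal up to the additive constant $K$.

## 3 Proofs

Subtracting from a convex function its tangent at 0 makes it nonnegative and does not affect the comparisons. Moreover $\mathbb E[\varphi(\tilde\Pi_u)]$ is nondecreasing in $u$ for convex $\varphi$. By monotone convergence and Fatou's lemma, it therefore suffices to treat finite classes $\mathcal F$. Then $Z$ is square integrable and $Z\le n$.

Let $\mathbb E^i$ denote integration with respect to $X_i$ alone, and set

$$\Delta_i:=Z-\mathbb E^i[Z],\qquad W:=\sum_{i=1}^n\mathbb E^i[\Delta_i^2].$$

The next lemma contains all that we use about suprema. As in [3, 5, 6], we split an increment of $Z$ into an element of $\mathcal F$ and a nonnegative remainder.

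**Lemma 3.1.** We have $\Delta_i\le1$ for all $i$. Moreover, for some constant $a\in[1,2]$,

$$W\le V+a\Big(Z-m-\sum_{i=1}^n\Delta_i\Big). \tag{3.1}$$

*Proof of Lemma 3.1.* Let $Z^{(i)}$ be the supremum computed without $X_i$. By (1.1), $Z\le Z^{(i)}+1$ and $\mathbb E^i[Z]\ge Z^{(i)}$. Hence $\Delta_i\le1$.

Now fix the sample and a function $f$ which attains the supremum. Let $\Delta_i(x)$ be the value of $\Delta_i$ when $X_i$ is replaced by $x$. Since $f$ remains a candidate after this replacement,

$$r_i(x):=\Delta_i(x)-\Delta_i-f(x)+f(X_i)\ge0.$$

The functions $\Delta_i(\cdot)$ and $f$ are $P_i$-centered, so $P_i(r_i)=f(X_i)-\Delta_i$. Using $\Delta_i(\cdot)\le1$, we get

$$\mathbb E^i[\Delta_i^2]=\int\Delta_i(x)\big(f(x)+r_i(x)\big)P_i(dx)\le\big(\mathbb E^i[\Delta_i^2]\,P_i(f^2)\big)^{1/2}+f(X_i)-\Delta_i.$$

Summing over $i$ and applying the Cauchy–Schwarz inequality gives $W\le\sigma\sqrt W+Z-\sum_i\Delta_i$.

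Let $\beta=\sigma/(2\sqrt V)\le1/2$. Then $\sigma\sqrt W\le\beta(W+V)$, and $m=(1-2\beta)V$ by (2.1). This yields (3.1) with $a=1/(1-\beta)$. $\square$

We turn to the multipliers. For a regular function $\varphi$, put $w:=\varphi''$ and

$$R(z,d):=\varphi(z+d)-\varphi(z)-d\varphi'(z)=d^2\int_0^1(1-t)\,w(z+td)\,dt,\qquad\ell(z):=R(z,1).$$

Since $w$ is increasing,

$$R(z,d)\le\ell(z)\,d^2\quad\text{for all } d\le1. \tag{3.2}$$

**Lemma 3.2.** There is an absolute constant $\delta\in\,]0,1/15]$ with the following property. For any $\delta$-regular $\varphi$, there is a positive function $H$ on $\mathbb R$ such that, for any $\nu\in[0,1]$ and with $\gamma:=\ell/(1+\nu H)^2$:

(i) The functions $\ell/(1+\nu H)$, $\gamma$ and $H\gamma$ are increasing and convex.

(ii) For all $z\in\mathbb R$, $c\le1$ and $d\le1$,

$$2(c-d)\frac{\gamma(z+d)-\gamma(z)}{H(z)\gamma(z)}-c^2+d^2\le\Big(1+\frac1{H(z)}\Big)\Big(d^2-\frac{R(z,d)}{\ell(z)}\Big). \tag{3.3}$$

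*Proof of Lemma 3.2.* The letter $C$ and the symbol $O$ refer to absolute constants.

*Step 1: definition of $H$.* For $\lambda>0$, set

$$q:=2\int_0^1(e^{\lambda t}-1)\,dt=2\lambda\int_0^1(1-t)e^{\lambda t}\,dt,\qquad\varepsilon:=\frac1{1+q},\qquad\mu:=\min(\lambda,1).$$

Considering the cases $\lambda\le1$ and $\lambda\ge1$ separately, one checks that

$$q\ge\lambda,\qquad\lambda e^{-\lambda}\le C\mu\varepsilon,\qquad\varepsilon\le\varepsilon/\mu\le C/q. \tag{3.4}$$

Define

$$H:=\frac q{1+\eta\varepsilon},$$

where $\eta\in\,]0,1/12]$ is an absolute constant. We shall choose $\eta$ first and $\delta$ afterwards. The constants $C$ and $O$ depend on neither.

Call a positive function $T$ of $\lambda$ tame if its first two derivatives are bounded in absolute value by $CT$. The integrals above show that $q/\lambda$ and $1+q$ are tame. Tameness is preserved by products, quotients and positive linear combinations. Hence $H/\lambda$ and

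$$1+\nu H=1-\nu+\nu\,\frac{1+q+\eta\varepsilon}{1+\eta\varepsilon}$$

are tame, uniformly in $\eta$ and $\nu$.

From now on, we regard all these quantities as functions of $z$ through $\lambda=\lambda(z)=w'(z)/w(z)$, and we differentiate them with respect to $z$. By (2.2), $|\lambda'|\le\delta\mu$. So $\lambda e^{-\lambda}$ varies by a bounded factor on $[z-5,z+1]$. Using (2.2) again, together with (3.4), we get

$$\lambda(z+t)=\lambda(z)+O(\delta\mu\varepsilon)\quad\text{for }-5\le t\le1. \tag{3.5}$$

The ratios $\ell'/\ell$ and $\ell''/\ell$ at $z$ are averages over $[z,z+1]$ of $w'/w=\lambda$ and $w''/w=\lambda^2+\lambda'$. Therefore (2.2) and (3.5) give

$$2\lambda\ell=qw\,(1+O(\delta\varepsilon)),\qquad\frac{\ell'}\ell=\lambda\,(1+O(\delta\varepsilon)),\qquad\frac{\ell''}\ell=\lambda^2+\lambda'+O(\delta\lambda^2). \tag{3.6}$$

*Step 2: proof of (i).* If $T$ is tame, then $T'/T=O(\delta\mu\varepsilon)$ and $T''/T=O(\delta\lambda^2)$. With (3.6), this yields

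$$\frac{(\ell T)'}{\ell T}=\lambda\,(1+O(\delta\varepsilon)),\qquad\frac{(\ell T)''}{\ell T}=\lambda^2+\lambda'+O(\delta\lambda^2), \tag{3.7}$$

$$\frac{(\lambda\ell T)'}{\lambda\ell T}=\lambda+\frac{\lambda'}\lambda+O(\delta\lambda),\qquad\frac{(\lambda\ell T)''}{\lambda\ell T}=\lambda^2+3\lambda'+\frac{\lambda''}\lambda+O(\delta\lambda^2).$$

By (2.2), these four quantities are positive for small $\delta$. Each function in (i) has the form $\ell T$ or $\lambda\ell T$, so (i) follows.

*Step 3: proof of (ii) for $-5\le d\le1$.* Fix $z$ and set

$$r(\cdot):=\frac{R(z,\cdot)}{\ell(z)},\qquad S:=d^2-r(d),\qquad y:=\frac{\gamma(z+d)-\gamma(z)}{H(z)\gamma(z)}.$$

The left-hand side of (3.3) is largest at $c=\min(y,1)$. We take this value of $c$ and call the maximum $L$.

By (3.6) and (3.7), at every point,

$$\gamma'=\tfrac12\,w\,q\,(1+\nu H)^{-2}\,(1+O(\delta\varepsilon)).$$

The function $q(1+\nu H)^{-2}$ is $\lambda$ times a tame function. By (3.5), it varies on $[z-5,z+1]$ by a factor $1+O(\delta\varepsilon)$, while $\varepsilon$ varies by a bounded factor. Consequently,

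$$\frac{\gamma'(z+t)}{H(z)\gamma(z)}=\frac{w(z+t)}{2\ell(z)}\,(1+\eta\varepsilon)(1+O(\delta\varepsilon))\quad\text{for }-5\le t\le1.$$

Integrate in $t$ from $0$ to $d$. If $\delta$ is small enough compared with $\eta$, we obtain

$$2y=\theta\,r'(d)\quad\text{for some }\theta\in[1,1+2\eta\varepsilon].$$

The convexity of $r$ and (3.2) give $(c-d)r'(d)\le r(c)-r(d)\le c^2-r(d)$. Hence

$$L\le S+2(1-1/\theta)(c-d)y. \tag{3.8}$$

Let us bound the last term. Since $(c-d)(y-c)\ge0$, we have

$$(c-d)^2\le(c-d)(y-d)\le(c-d)(2y-c-d)=L.$$

If $d\ge1/2$, then $(c-d)d\le2d^2(1-d)$. If $d\le1/2$, then $(c-d)d\le(L+d^2)/2\le L/2+d^2(1-d)$. In both cases,

$$(c-d)y\le\tfrac32L+2d^2(1-d). \tag{3.9}$$

Next we bound $S$ from below. We have

$$S=\frac{d^2}{\ell(z)}\int_0^1(1-t)\big(w(z+t)-w(z+td)\big)\,dt,$$

and the integrand is nonnegative. For $t\ge1/2$, (3.5) gives $w(z+td)\le w(z+t)e^{-\lambda(1-d)/4}$. Also $\int_{1/2}^1(1-t)w(z+t)\,dt\ge\ell(z)/4$, because $w$ is increasing. Thus

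$$S\ge\tfrac14d^2\big(1-e^{-\lambda(1-d)/4}\big)\ge C^{-1}\mu\,d^2(1-d). \tag{3.10}$$

Combining (3.8)–(3.10), we get $(1-6\eta\varepsilon)L\le(1+C\eta\varepsilon/\mu)S$. By (3.4), it follows that $L\le(1+C\eta/q)S$. We choose $\eta$ so that $C\eta\le1$. Since $H\le q$, this proves (3.3).

*Step 4: proof of (ii) for $d<-5$.* We keep the notation of Step 3. By (3.4) and (3.7), $\gamma'\le2H\gamma$ for small $\delta$. Since $\gamma$ is increasing and convex, $2d\le y\le0$. Hence $L=(y-d)^2\le d^2$, and it is enough to show that

$$\frac{R(z,d)}{d^2}\le\frac{\ell(z)}{1+H(z)}. \tag{3.11}$$

For $x\ge0$, we have

$$\int_0^1(1-t)e^{-xt}\,dt\le\frac3{6+2x}.$$

Indeed, this amounts to $x^2-4x+6-(6+2x)e^{-x}\ge0$, and the latter function is convex with a double zero at 0.

As $\lambda$ is nonincreasing, $w(z+td)\le w(z)e^{-5\lambda t}$ for $t\ge0$. Therefore $R(z,d)/d^2\le w(z)/(2+3\lambda)$. On the other hand, $w/\ell\le2$, and $Hw/\ell\le3\lambda$ by (3.6). So $(1+H)w/\ell\le2+3\lambda$, which gives (3.11). $\square$

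We fix this $\delta$ and introduce the martingale. Let $U=(U_1,\dots,U_n)$ be independent uniform variables on $[0,1]$, independent of the sample, and let $I_s:=\{i:U_i\le s\}$. For a deterministic set $I$, put $M(I):=\mathbb E[Z-m\mid X_j,\,j\in I]$. Define

$$M_s:=M(I_s),\qquad M_s^i:=M(I_s\setminus\{i\}),\qquad\Delta_{i,s}:=M(I_s\cup\{i\})-M_s^i.$$

Then $M_0=0$ and $M_1=Z-m$ almost surely. The variables $M_s^i$ and $\Delta_{i,s}$ do not depend on $U_i$. We have $\mathbb E^i[M_s]=M_s^i$ and $\mathbb E^i[\Delta_{i,s}]=0$. Finally $\Delta_{i,s}$ is a conditional expectation of $\Delta_i$, so $\Delta_{i,s}\le1$.

The following estimate replaces the almost sure bound of [6, Lemma 3.1].

**Lemma 3.3.** For any $\delta$-regular $\varphi$ and any $s\in[0,1]$,

$$\sum_{i=1}^n\mathbb E\big[R(M_s^i,\Delta_{i,s})\big]\le V\,\mathbb E[\ell(M_s)].$$

*Proof of Lemma 3.3.* Let $u\in[0,s]$. Take the expectation of (3.1) conditionally on $U$ and on $(X_j)_{j\in I_u}$. By Jensen's inequality,

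$$\sum_{i=1}^n\mathbb E^i[\Delta_{i,u}^2]\le V+a\Big(M_u-\sum_{i\in I_u}\Delta_{i,u}\Big). \tag{3.12}$$

Let $h$ be positive, increasing and convex. It is bounded on $]-\infty,n]$, so all the expectations below are finite. For $t\le s$, set

$$J_t(h):=\sum_{i=1}^n\mathbb E\big[\Delta_{i,t}\,h(M_s^i+\Delta_{i,s})\big]=\sum_{i=1}^n\mathbb E\big[\Delta_{i,t}\big(h(M_s^i+\Delta_{i,s})-h(M_s^i)\big)\big].$$

The variable $M_u$ is the sum of the jumps $\Delta_{i,U_i}$ over $i\in I_u$. Moreover $M_s=M_s^i+\Delta_{i,s}$ on $\{U_i\le s\}$. Integrating with respect to $U_i$ gives

$$\mathbb E[h(M_s)M_u]=\int_0^uJ_t(h)\,dt,\qquad\mathbb E\Big[h(M_s)\sum_{i\in I_u}\Delta_{i,u}\Big]=uJ_u(h).$$

Multiply (3.12) by $h(M_s)$ and take expectations. Since $\mathbb E^i[h(M_s)]\ge h(M_s^i)$, we obtain

$$\sum_{i=1}^n\mathbb E\big[h(M_s^i)\Delta_{i,u}^2\big]\le V\,\mathbb E[h(M_s)]+a\Big(\int_0^uJ_t(h)\,dt-uJ_u(h)\Big). \tag{3.13}$$

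Now let $H$ be given by Lemma 3.2, which we use with $\nu=au/2\in[0,1]$. Put

$$G_u:=\frac\ell{1+auH/2},\qquad\gamma_u:=\frac\ell{(1+auH/2)^2},\qquad g_u:=\frac a2H\gamma_u.$$

These functions satisfy

$$G_0=\ell,\qquad\partial_uG_u=-g_u,\qquad\partial_u(uG_u)=G_u-ug_u=\gamma_u.$$

Apply (3.13) with $h=g_u$ and integrate over $u\in[0,s]$. Then add (3.13) with $u=s$ and $h=G_s$. By Fubini's theorem, the terms multiplying $a$ sum to

$$\int_0^sJ_u(G_u-ug_u)\,du-sJ_s(G_s)=\int_0^s\big(J_u(\gamma_u)-J_s(\gamma_u)\big)\,du.$$

Since $G_s+\int_0^sg_u\,du=\ell$, the resulting inequality reads

$$\sum_{i=1}^n\mathbb E\Big[\ell(M_s^i)\Delta_{i,s}^2-\int_0^sg_u(M_s^i)\,L_{i,u}\,du\Big]\le V\,\mathbb E[\ell(M_s)]. \tag{3.14}$$

Here $L_{i,u}$ is the left-hand side of (3.3) for $\gamma=\gamma_u$, $z=M_s^i$, $c=\Delta_{i,u}$ and $d=\Delta_{i,s}$.

The right-hand side of (3.3) is nonnegative by (3.2), and it does not depend on $u$. Furthermore $\int_0^sg_u\,du=\ell-G_s\le\ell H/(1+H)$. Hence

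$$\int_0^sg_u(M_s^i)\,L_{i,u}\,du\le\ell(M_s^i)\Delta_{i,s}^2-R(M_s^i,\Delta_{i,s}).$$

Inserting this bound into (3.14) proves the lemma. $\square$

*Proof of Theorem 2.5.* We interpolate between the martingale and a Poisson variable, as in [1, 4, 9]. Since $\lambda$ is positive and nonincreasing, $\varphi'$ is bounded near $-\infty$ and grows at most exponentially at $+\infty$. This justifies the differentiations below.

Set $\varphi_s(z):=\mathbb E[\varphi(z+\tilde\Pi_{(1-s)V})]$, and let $R_s$ be the remainder $R$ associated with $\varphi_s$. Then $\partial_s\varphi_s(z)=-VR_s(z,1)$. The events $\{i\in I_s\}$ are independent, each with probability $s$, and $\mathbb E^i[\Delta_{i,s}]=0$. Therefore

$$\frac d{ds}\mathbb E[\varphi_s(M_s)]=\sum_{i=1}^n\mathbb E\big[R_s(M_s^i,\Delta_{i,s})\big]-V\,\mathbb E[R_s(M_s,1)].$$

The inequality of Lemma 3.3 is linear in $\varphi$, and $\varphi_s$ is a mixture of translates of $\varphi$. So this derivative is nonpositive. Comparing $s=1$ with $s=0$ ends the proof. $\square$

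To deduce Theorem 2.1, we insert a regular function between $z_+^5$ and its Poisson average.

**Lemma 3.4.** There are a $\delta$-regular function $\Phi$ and an absolute constant $K$ such that

$$z_+^5\le\Phi(z)\le\mathbb E\big[(z+\tilde\Pi_K)_+^5\big]\quad\text{for all real } z.$$

*Proof of Lemma 3.4.* Let $A=\delta^{-2}$ and define

$$w(z):=\min_{t>0}\Big(\frac3{et}\Big)^3\exp\big(tz+A(e^t-1-t)\big),\qquad\Phi(z):=20\int_{-\infty}^z(z-x)\,w(x)\,dx.$$

The minimum is attained at the unique $\lambda>0$ such that $z=3/\lambda-A(e^\lambda-1)$, and $w'/w=\lambda$.

We first check (2.2). With $p:=(3+A\lambda^2e^\lambda)^{-1}\le1/3$, implicit differentiation gives

$$\lambda'=-p\lambda^2,\qquad\lambda''=\lambda^3\big(6p^3-\lambda p^2(1-3p)\big).$$

Considering the cases $\lambda\le\delta$ and $\lambda\ge\delta$ separately, we see that $p\lambda e^\lambda\le\delta$. This gives the first condition, and also $|\lambda''|\le p\lambda^3\le\delta\lambda^2$. Since $1-3p+6p^3\ge2/9$ on $[0,1/3]$ and $\delta\le1/15$,

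$$\lambda^3+3\lambda\lambda'+\lambda''\ge(2/9-\delta/3)\lambda^3\ge\lambda^3/5.$$

Thus $\Phi$ is $\delta$-regular.

It remains to prove that

$$z_+^3\le w(z)\le\mathbb E\big[(z+\tilde\Pi_K)_+^3\big], \tag{3.15}$$

because the lemma then follows by integrating twice. The lower bound follows from $x\le e^{x-1}$ with $x=tz/3$.

For the upper bound, suppose first that $z\ge1$. The choice $t=3/z$ gives $w(z)\le z^3+C_Az$, where $C_A$ depends only on $A$. The right-hand side of (3.15) is at least $\mathbb E[(z+\tilde\Pi_K)^3]=z^3+3Kz+K$. So any $K\ge C_A$ is suitable.

Suppose now that $z\le1$, and put $x=-z$. For $x\ge eA$, the choice $t=\log(x/A)$ gives $w(z)\le2(eA/x)^x$. By Stirling's formula, as $x\to\infty$,

$$\mathbb P(\tilde\Pi_{2A}\ge x)\ge\mathbb P\big(\Pi_{2A}=\lceil x+2A\rceil\big)=(2eA/x)^x\,e^{O(\log x)}.$$

Hence $B:=\sup_{z\le1}w(z)/\mathbb P(\tilde\Pi_{2A}\ge-z)$ is finite. Writing $\tilde\Pi_K$ as the sum of independent variables $\tilde\Pi_{2A}$ and $\tilde\Pi_{K-2A}$, we get

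$$\mathbb E\big[(z+\tilde\Pi_K)_+^3\big]\ge\mathbb P(\tilde\Pi_{2A}\ge-z)\,\mathbb E\big[(\tilde\Pi_{K-2A})_+^3\big].$$

The last factor exceeds $B$ when $K$ is large enough, which proves (3.15). $\square$

*Proof of Theorem 2.1.* By Lemma 3.4 and Theorem 2.5, for any real $t$,

$$\mathbb E\big[(Z-m-t)_+^5\big]\le\mathbb E[\Phi(Z-m-t)]\le\mathbb E[\Phi(\tilde\Pi_V-t)]\le\mathbb E\big[(\tilde\Pi_{V+K}-t)_+^5\big]. \tag{3.16}$$

Moreover, the Efron–Stein inequality [2, Theorem 3.1] and (3.1) give

$$\operatorname{Var}(Z)\le\mathbb E[W]\le V. \tag{3.17}$$

Let $\varphi\in\mathcal G^5$. Its derivatives of orders 2 to 5, the last one taken from the right, are nonnegative and nondecreasing. Those of orders 3 to 5 therefore vanish at $-\infty$. It follows that

$$\varphi''(x)=\alpha+\int(x-t)_+^3\,\rho(dt)$$

for some $\alpha\ge0$ and some nonnegative measure $\rho$. Up to an affine function, $\varphi$ is thus the sum of $\alpha x^2/2$ and a mixture of the nonnegative functions obtained by subtracting from $(x-t)_+^5$ its tangent at 0. Both $Z-m$ and $\tilde\Pi_{V+K}$ are centered. Hence (a) follows from (3.16), (3.17) and Tonelli's theorem.

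If $m^2\ge KV$, then $V+K\le v$ by (2.1), so (a) implies (b). Finally, if $m\ge\sqrt K\sigma+2K$, then $m^2\ge K\sigma^2+2Km\ge KV$. $\square$

## References

[1] V. Bentkus. (2004). On Hoeffding's inequalities. *Ann. Probab.* **32**, no. 2, 1650–1673.

[2] S. Boucheron, G. Lugosi and P. Massart. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

[3] O. Bousquet. (2003). Concentration inequalities for sub-additive functions using the entropy method. *Stochastic Inequalities and Applications*, Progr. Probab. **56**, Birkhäuser, 213–247.

[4] T. Klein, Y. Ma and N. Privault. (2006). Convex concentration inequalities and forward-backward stochastic calculus. *Electron. J. Probab.* **11**, 486–512.

[5] T. Klein and E. Rio. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* **33**, no. 3, 1060–1077.

[6] A. Marchina. (2018). Comparison inequalities for suprema of bounded empirical processes. *Electron. Commun. Probab.* **23**.

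[7] I. Pinelis. (1998). Optimal tail comparison based on comparison of moments. *High Dimensional Probability*, Progr. Probab. **43**, Birkhäuser, 297–314.

[8] I. Pinelis. (1999). Fractional sums and integrals of $r$-concave tails and applications to comparison probability inequalities. *Advances in Stochastic Inequalities*, Contemp. Math. **234**, 149–168.

[9] I. Pinelis. (2014). On the Bennett–Hoeffding inequality. *Ann. Inst. H. Poincaré Probab. Statist.* **50**, no. 1, 15–27.

[10] M. Talagrand. (1996). New concentration inequalities in product spaces. *Invent. Math.* **126**, no. 3, 505–563.
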